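# The price of causality in KV cache compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed KV cache must serve future queries, and it must do so alongside future tokens. Haverbeck et al. showed that knowing the query distribution lowers the risk of a $K$-token summary from the trace of a response covariance to its spectral tail. We prove that this gain cannot be fully realized under causal masking. Even when the query distribution is known exactly, the minimax risk of causal compression is of order $K^{-1}\sum_j\min\{\lambda_j,V^2\}$, where $\lambda_j$ are the covariance eigenvalues and $V$ bounds the values. The lower bound holds for every spectrum satisfying two size conditions. It extends to synthetic tokens, arbitrary bit encodings, and randomly ordered streams. If the query distribution is only known to be at most $M$ times a forecast, the clipping level becomes $MV^2$. A single streaming algorithm attains all these rates with $K$ stored tokens and no logarithmic loss.

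## 1 Introduction

KV cache compression replaces the keys and values of an attention head by a short summary. Haverbeck et al. [1] measure the difficulty of this task by a *response covariance* $\Sigma$, which depends on the cache and on the query distribution $\nu$. With $K$ tokens, the achievable mean squared error is of order $\operatorname{tr}(\Sigma)/K$ when $\nu$ is unknown. When $\nu$ is known, only the eigenvalues beyond the first $K/3$ contribute.

They also give a causal algorithm that recovers the second rate, up to a logarithm, when supplied with the leading response directions as features. However, these directions depend on the whole context, including tokens that arrive after most eviction decisions have been made. This leaves a question: *How much is knowledge of the queries worth to a compressor that cannot see the remaining keys?*

We answer it up to constants. Knowing $\nu$ allows a causal compressor to cap each eigenvalue at $V^2$, and in the worst case no more. The obstruction is the softmax normalizer. A later key can divert almost all queries away from the prompt, and thereby decides which queries still read it. The table summarizes the resulting rates, each capped at $V^2$.

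| Query information | Tokens seen | Risk | Reference |
|---|---|---|---|
| $\nu$ | all | $\lesssim K^{-1}\sum_{j>K/3}\lambda_j$ | [1] |
| $\nu$ | past only | $\asymp K^{-1}\sum_j\min\{\lambda_j,V^2\}$ | Theorem 4.2 |
| $\pi$ with $\nu\le M\pi$, $M\ge2$ | all, or past only | $\asymp K^{-1}\sum_j\min\{\lambda_j,MV^2\}$ | Theorem 4.2 |
| none | all, or past only | $\asymp K^{-1}\sum_j\lambda_j$ | [1], Theorem 4.2 |

Our contributions are as follows. **(1)** We separate causal from offline query-aware compression by an unbounded factor, using one appended token. **(2)** We determine the causal minimax risk spectrum by spectrum, for every forecast quality $M$. **(3)** We attain this risk with an eviction rule that also removes the logarithmic losses in risk and memory from the causal guarantee of [1].

## 2 Related work

We build on the framework and lookup instances of [1], whose lower bounds concern a context that is compressed all at once. Space bounds for streaming attention and attention coresets [2–5] are stated in terms of dimension, norms, and accuracy. They do not compare causal and offline compression at a given response spectrum. He and Yu [6, 7] show that appended tokens can expose errors in a summary's normalizer. Our obstruction is different: it persists when all normalizers are known exactly.

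Our upper bound uses several existing tools. Sub-isotropic rounding is taken from Bansal [9] and is already used in [1]. Wang and Li [8] study covariance bounds for unbiased sparsification with protected features. We borrow a growing weight threshold from variance-optimal stream sampling [13] and two-point moves from the cube method [14]. Our main constraint is a vector-valued form of the *affine spectral independence* of Bansal and Jiang [10], whose Theorem 2.2 gives feasibility for finitely many scalar tests. We prove the version we need by the radial isotropy method of Tyler [12] and Forster [11]. The new point is that this constraint survives later keys and yields exactly the optimal causal rate.

## 3 Problem setup

### 3.1 Contexts and their response covariance

We recall the setting of [1]. Tokens $z_i=(k_i,v_i)$ lie in $\mathcal X=\mathcal K\times\mathcal V\subseteq\mathbb R^{d_k}\times\mathbb R^{d_v}$, values have norm at most $V$, and queries lie in $\mathcal Q\subseteq\mathbb R^{d_k}$. Token $i$ has mass $m_i=\exp(\|k_i\|^2/(2\sqrt{d_k}))$. The context measure at time $t$ is $P_t=\sum_{i\le t}p_i\delta_{z_i}$ with $p_i\propto m_i$.

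With $\kappa(q,k)=\exp(-\|q-k\|^2/(2\sqrt{d_k}))$, define
$$
a_k(q\mid P)=\frac{\kappa(q,k)}{\int\kappa(q,k')\,dP},\qquad \operatorname{Att}(q\mid P)=\int a_k(q\mid P)\,v\,dP .
$$
For $P=P_t$ this is ordinary softmax attention. A summary $\hat P$ has error
$$
\mathcal E_{P,\nu}(\hat P)=\mathbb E_{q\sim\nu}\|\operatorname{Att}(q\mid P)-\operatorname{Att}(q\mid\hat P)\|^2 .
$$
The response profile of a token is the element of $\mathcal H_\nu=L_2(\nu,\mathbb R^{d_v+1})$ given by
$$
\Gamma_P(k,v)(q)=\Bigl(a_k(q\mid P)\bigl(v-\operatorname{Att}(q\mid P)\bigr),\ V\bigl(a_k(q\mid P)-1\bigr)\Bigr).
$$
It has mean zero under $P$, and $\Sigma_{P,\nu}$ denotes its covariance.

For a nonincreasing summable sequence $\lambda\ge0$, put $\operatorname{tail}_r(\lambda)=\sum_{j>r}\lambda_j$. We apply such notation to positive operators through their eigenvalues. By [1, Section 4.2], for $K\ge7$ a compressor that sees $P$ and $\nu$ can achieve error $\lesssim\operatorname{tail}_{K/3}(\Sigma_{P,\nu})/K$ with $K$ atoms.

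**Definition 3.1 (Clipped trace).** For $M\in[1,\infty]$, with $0\cdot\infty=0$,
$$
\operatorname{clip}_M(\lambda):=\sum_j\min\{\lambda_j,MV^2\}=\min_{r\ge0}\bigl\{rMV^2+\operatorname{tail}_r(\lambda)\bigr\}.\tag{1}
$$

### 3.2 Compressing before the context is complete

An *instance* consists of a stream $z_1,\dots,z_t$, a prompt length $n\le t$, a forecast distribution $\pi$ on $\mathcal Q$, and the true query distribution $\nu$. We call $z_{n+1},\dots,z_t$ the continuation.

**Definition 3.2 (Causal compressor).** At each time $t\ge n$, a causal $K$-compressor outputs a probability measure $\hat P_t$ on at most $K$ points of $\mathcal X$. The output is a function of $\pi$, $n$, $z_1,\dots,z_t$, and a random seed. Every value in $\hat P_t$ must lie in the convex hull of $v_{n+1},\dots,v_t$ and the values in $\hat P_n$.

The prompt summary may be entirely synthetic, and keys and weights may later be recomputed from the full history. The only restriction is that discarded values cannot be recovered. This covers eviction, merging, and the causal scheme of [1] with budget $2K$. An *offline* compressor is the case $n=t$.

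**Definition 3.3 (Minimax risk).** Let $\mathcal F(\lambda,M)$ contain all instances with
$$
\nu\le M\pi\qquad\text{and}\qquad\operatorname{tail}_r(\Sigma_{P_t,\nu})\le\operatorname{tail}_r(\lambda)\quad\text{for all }r\ge0 .
$$
Define
$$
\mathfrak R_K(\lambda,M)=\inf_{\text{causal}}\ \sup_{\mathcal F(\lambda,M)}\mathbb E\,\mathcal E_{P_t,\nu}(\hat P_t),
$$
and let $\mathfrak R^{\rm off}_K(\lambda,M)$ be the same quantity restricted to $n=t$.

For $M=1$ we have $\nu=\pi$, so the compressor is query-aware. For $M=\infty$ we impose no relation between $\nu$ and $\pi$, so it is query-agnostic.

## 4 Minimax rates for causal compression

Our lower bounds use the sharp-retrieval regime of [1]. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Assumption 4.1.** We have $K\ge1000$ and $d_k,d_v\ge10\log K$. The set $\mathcal V$ is the ball of radius $V$. The set $\mathcal K\cap\mathcal Q$ contains the ball of radius $\rho\,d_k^{1/4}$ for some $\rho\ge8\sqrt{\log K}$.

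At a finite radius, some attention always leaks to other tokens. We measure this leakage by
$$
\varepsilon:=100\,V^2K^2e^{-\rho^2/12}\le100\,V^2K^{-10/3}.
$$

**Theorem 4.2.** *Suppose Assumption 4.1 holds, $\operatorname{clip}_1(\lambda)\ge25V^2$, and $\operatorname{tail}_{4K}(\lambda)\ge\varepsilon$. Then, for every $M\in[1,\infty]$,*
$$
\mathfrak R_K(\lambda,M)\asymp\min\Bigl\{V^2,\ \frac{\operatorname{clip}_M(\lambda)}K\Bigr\}.
$$
*For $M\ge2$, the same rate holds for $\mathfrak R_K^{\rm off}(\lambda,M)$.*

The first condition on $\lambda$ parallels the requirement $\operatorname{tr}(\Sigma)\gtrsim V^2$ in the query-agnostic lower bound of [1]. If keys and queries are unbounded, the second admits every strictly positive spectrum.

Since $\operatorname{clip}_1\le\operatorname{clip}_2\le2\operatorname{clip}_1$, not seeing future keys costs as much as knowing the query distribution only up to a factor of two.

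**Example 4.3.** Let $\lambda_j=V^2Kj^{-3}$ with $K$ large. The query-agnostic risk is $\Theta(V^2)$. The causal query-aware risk is $\Theta(V^2K^{-2/3})$. The offline query-aware risk is $O(V^2K^{-2})$.

The upper bound follows from Section 5. The lower bound is proved in Appendix B.

### 4.1 Later keys act as a hidden query distribution

Split a prompt of about $2K$ individually retrievable tokens into $s$ groups. For each group, append a *mask token* that captures all queries of that group except one. The completed context has only $2s$ relevant tokens, so it is easy to compress offline. A causal compressor must discard half the prompt before learning which $s$ prompt tokens remain visible.

**Theorem 4.4.** *Suppose Assumption 4.1 holds. Let $s\ge1$ be an integer and $\beta\ge1$, with $s\beta\le K$. In each setting below, there is a distribution over instances whose covariances $\Sigma=\Sigma_{P_t,\nu}$ all satisfy*
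$$
\operatorname{tr}(\Sigma)\le21s\beta V^2,\quad\operatorname{tail}_s(\Sigma)\le11sV^2,\quad\operatorname{tail}_{2s}(\Sigma)\le\varepsilon,\quad\operatorname{tail}_{4K}(\Sigma)=0,\tag{2}
$$
*and under which every compressor has expected error at least $s\beta V^2/(12000K)$.*

- **(a)** *Causal $K$-compressors, with $\nu\le\beta\pi$ and a continuation of $s$ tokens.*
- **(b)** *The same setting, for arbitrary algorithms that retain $Kd_v$ bits about the prompt and see the seed, the forecast, and the continuation for free.*
- **(c)** *Causal $\lfloor K/4\rfloor$-compressors, with $\nu\le\beta\pi$, when tokens arrive in uniformly random order and the prompt is the first half.*
- **(d)** *Offline $K$-compressors, with $\nu\le\max\{\beta,2\}\pi$.*

Take $s=\beta=1$ in (a). The query distribution is known exactly, and only one token is appended. The offline error is $O(\varepsilon/K)$, which vanishes as $\rho\to\infty$. The causal error remains $\Omega(V^2/K)$.

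This is consistent with the causal theorem of [1], whose optimal features depend on $P_t$. It shows that no features computed from $\nu$ and the prompt can replace them.

## 5 A streaming algorithm with minimax-optimal risk

### 5.1 Balanced covariances

Fix $K\ge3$ and a forecast $\pi$. As in [1], we optionally protect features $\Phi:\mathcal X\to\mathbb R^d$, with $0\le d\le K/3-1$. For tokens $z_1,\dots,z_t$, let $H_q\in\mathbb R^{t\times(d_v+1)}$ have rows $\kappa(q,k_i)(v_i,V)$.

**Definition 5.1 (Balanced covariance).** A positive semidefinite $C\in\mathbb R^{t\times t}$ is *balanced* if

- **(i)** $C$ annihilates $\mathbf 1$ and the $d$ columns of the feature matrix $(\Phi(z_i))_{i\le t}$;
- **(ii)** $C\preceq6\operatorname{diag}(C)$;
- **(iii)** for every $y\in\mathbb R^t$, with $0/0=0$,
$$
\int\frac{\|H_q^\top Cy\|^2}{\operatorname{tr}(H_q^\top CH_q)}\,d\pi(q)\le\frac{12}K\,y^\top Cy .
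$$

Think of $C$ as the covariance of a random reweighting. Condition (iii) says that any one linear function of this reweighting explains at most a $12/K$ fraction of the error variance, on average over forecast queries. The condition is unchanged if $H_q$ is multiplied by a positive scalar depending on $q$. Later keys affect the attention weights of earlier tokens in exactly this way.

**Lemma 5.2.** *Nonnegative combinations of balanced matrices are balanced. For every $A\subseteq[t]$ with $|A|>K/2$, there is a nonzero balanced matrix supported on $A\times A$. It can be chosen using only $\pi$, $\Phi$, and the tokens in $A$.*

### 5.2 From balanced steps to a global guarantee

**Algorithm 1: $\mathsf{REDUCE}(x)$**, for nonnegative token weights $x$.

1. Set $\tau=2\|x\|_1/K$.
2. While $x$ has more than $K$ nonzero entries:
   1. Set $A=\{i:0<x_i<\tau\}$.
   2. Take a nonzero balanced $C$ supported on $A\times A$, by a fixed rule. Write $C=\sum_lu_lu_l^\top$ with nonzero $u_l$.
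   3. Let $[-\alpha_l^-,\alpha_l^+]$ be the set of $\alpha$ such that $0\le(x+\alpha u_l)_i\le\tau$ for all $i\in A$.
   4. Draw $l$ with probability proportional to $1/(\alpha_l^+\alpha_l^-)$.
   5. Move to $x+\alpha_l^+u_l$ with probability $\alpha_l^-/(\alpha_l^++\alpha_l^-)$, and to $x-\alpha_l^-u_l$ otherwise.
3. Return $x$.

To process a stream, append each token with weight $m_i$, call $\mathsf{REDUCE}$, and delete tokens of weight zero. This stores at most $K$ weighted tokens between arrivals. The same reducer can be used in the parallel prefill scan of [1].

**Theorem 5.3.** *Fix a stream. Start from the weights $(m_i)_{i\le t}$ and apply any fixed sequence of calls to $\mathsf{REDUCE}$, each to the current weights on a subset of $[t]$ and with fresh randomness. Let $\hat P_t$ be the normalized result. For every $M\in[1,\infty]$ and $\nu\le M\pi$,*
$$
\mathbb E\,\mathcal E_{P_t,\nu}(\hat P_t)\le\frac{96}K\inf_{L\in\mathcal L(\mathbb R^d,\mathcal H_\nu)}\operatorname{clip}_M\bigl(\operatorname{Cov}_{P_t}(\Gamma_{P_t}-L\Phi)\bigr)\le\frac{96}K\operatorname{clip}_M(\Sigma_{P_t,\nu}).
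$$

The algorithm does not know $M$, $t$, or the spectrum. For exactly protected features, the corresponding bound in [1] has a trace in place of the clipped trace, carries a factor $\log(2+t/K)$, and stores $O(K\log(t/K))$ tokens. The proofs are in Appendices A and C.

## 6 Conclusion

Under causal masking, the clipped trace is the limit of what query information can guarantee. The faster tail rate requires information about future keys as well.

Our results have three limitations. We do not prove matching lower bounds for spectra outside the two conditions of Theorem 4.2. As in [1], the stream is fixed independently of the compressor's randomness. Finally, Algorithm 1 solves a matrix feasibility problem at every step, and we make no claim about its practical speed.

## Appendix A. Balanced covariances

We first prove a form of radial isotropy that allows singular solutions.

**Lemma A.1.** *Let $F$ be a Euclidean space of dimension $f\ge1$. Let $\mu$ be a measure of finite total mass $m$ on the positive semidefinite operators on $F$. There is a nonzero $C\succeq0$ such that, with $0/0=0$,*
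$$
\int\frac{\langle Cy,BCy\rangle}{\operatorname{tr}(BC)}\,d\mu(B)\le\frac mf\langle y,Cy\rangle\qquad\text{for all }y\in F .
$$

*Proof.* Discard $B=0$, which only decreases $m$, and rescale so that $\operatorname{tr}B=1$. We may assume $m>0$. For $\eta>0$ and $C\succ0$, set
$$
\phi(C)=\int\log\operatorname{tr}\bigl((B+\eta I)C\bigr)\,d\mu(B)-\frac mf\log\det C .
$$
This function is invariant under scaling of $C$. On $\{\operatorname{tr}C=1\}$, the first term is bounded and the second tends to $+\infty$ as $C$ becomes singular. Hence $\phi$ has a global minimizer $C_\eta\succ0$ of trace one. Its gradient vanishes there, so
$$
\int\frac{B+\eta I}{\operatorname{tr}(BC_\eta)+\eta}\,d\mu(B)=\frac mfC_\eta^{-1}.
$$
Evaluating both quadratic forms at $C_\eta y$ and dropping the term $\eta I$ gives
$$
\int\frac{\langle C_\eta y,BC_\eta y\rangle}{\operatorname{tr}(BC_\eta)+\eta}\,d\mu(B)\le\frac mf\langle y,C_\eta y\rangle .
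$$
Along some sequence $\eta\to0$, the matrices $C_\eta$ converge to a matrix $C\succeq0$ of trace one. The integrands are nonnegative and converge wherever $\operatorname{tr}(BC)>0$. Fatou's lemma proves the claim. ∎

*Proof of Lemma 5.2.* Conditions (i) and (ii) are preserved by nonnegative combinations. Both sides of (iii) are homogeneous of degree one in $C$, and the right side is additive. The left side is subadditive because
$$
\frac{\|\xi_1+\xi_2\|^2}{b_1+b_2}\le\frac{\|\xi_1\|^2}{b_1}+\frac{\|\xi_2\|^2}{b_2}.
$$
Here $\xi_j=H_q^\top C_jy$ and $b_j=\operatorname{tr}(H_q^\top C_jH_q)$, and $b_j=0$ forces $\xi_j=0$. This proves the first claim.

Let $F\subseteq\mathbb R^A$ be the orthogonal complement of the constant vector and the feature columns. Then $\dim F\ge|A|-K/3>|A|/3$. Let $\mu$ give unit mass to each $e_ie_i^\top$ with $i\in A$, plus $|A|$ times the law of $H_qH_q^\top$ under $\pi$. Compress all these operators to $F$. The total mass is $2|A|$.

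Apply Lemma A.1 and extend $C$ by zero on $F^\perp$. Then (i) holds, and
$$
\sum_{i\in A}\frac{(Cy)_i^2}{C_{ii}}+|A|\int\frac{\|H_q^\top Cy\|^2}{\operatorname{tr}(H_q^\top CH_q)}\,d\pi(q)\le6\,y^\top Cy .
$$
The second term gives (iii), since $|A|>K/2$. The first term and Cauchy–Schwarz give
$$
y^\top Cy=\sum_iy_i(Cy)_i\le\bigl(y^\top\operatorname{diag}(C)\,y\bigr)^{1/2}\bigl(6\,y^\top Cy\bigr)^{1/2},
$$
which is (ii). ∎

## Appendix B. Minimax rates

Throughout, Assumption 4.1 holds and $s\beta\le K$. Set
$$
\ell=\lceil2K/s\rceil\ge2,\qquad N=s\ell\in[2K,3K],\qquad\Delta=\rho^2/24\ge\tfrac83\log K .
$$

### B.1 Hard instance construction

For any $m\ge1$, there are $m$ unit vectors in dimension $D=\lfloor8\log m\rfloor+1$ with pairwise inner products at most $1/2$. Indeed, choose them greedily from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, each choice excludes at most an $e^{-D/8}<1/m$ fraction of the cube.

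Take two such families, $\xi_1,\dots,\xi_s$ and $\zeta_1,\dots,\zeta_\ell$. Let $J$ be uniform on $[\ell]^s$, and put $c=d_k^{1/4}\sqrt\Delta$. For $g\in[s]$ and $j\in[\ell]$, define queries, lookup keys, and mask keys by
$$
q_{gj}=c\,(4\xi_g,\,2\zeta_j,\,2,\,0),\qquad k_{gj}=c\,(\tfrac12\xi_g,\,\zeta_j,\,\tfrac92,\,0),\qquad k_g^*=c\,(4\xi_g,\,-2\zeta_{J_g},\,0,\,h),
$$
where $h^2=\frac32+2(\log\ell)/\Delta\le3$.

These vectors use at most $8\log N+4\le10\log K$ coordinates, because $K\ge1000$. We pad the rest with zeros. Their squared norms are at most $24c^2=\rho^2\sqrt{d_k}$, so they lie in $\mathcal K\cap\mathcal Q$.

Mask tokens have value zero. Lookup tokens have values $v_{gj}$ of norm $V$, specified in Section B.2. The stream consists of the $N$ lookup tokens and the $s$ masks. Except in setting (c), the lookup tokens form the prompt.

The choice of $h$ makes each mask $\ell$ times as massive as a lookup token. Thus, under the final context measure $P$,
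$$
p_i=\frac1{2N}\ \text{ for lookup tokens},\qquad p_i=\frac1{2s}\ \text{ for masks}.
$$

Call $(g,J_g)$ the *selected* index of group $g$. Let $\pi$ be uniform on the $N$ queries. Let $\nu$ put mass $\beta/N$ on each selected query and spread the remaining mass uniformly over the others. Then $\nu\le\beta\pi$.

**Lemma B.1.** *Each query has a winning token whose logit exceeds all others by at least $\Delta$. A selected query is won by its own lookup token. Every other query is won by the mask of its group.*

**Lemma B.2.** *For every $J$ and every choice of lookup values of norm $V$, the covariance $\Sigma_{P,\nu}$ satisfies (2).*

*Proof of Lemma B.1.* Measure logits $\langle q,k\rangle/\sqrt{d_k}$ in units of $\Delta$. The logit of $q_{gj}$ on $k_{g'j'}$ is
$$
2\langle\xi_g,\xi_{g'}\rangle+2\langle\zeta_j,\zeta_{j'}\rangle+9 .
$$
This equals $13$ on its own key and is at most $12$ otherwise. Its logit on $k^*_{g'}$ is
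$$
16\langle\xi_g,\xi_{g'}\rangle-4\langle\zeta_j,\zeta_{J_{g'}}\rangle .
$$
For $g'\ne g$ this is at most $12$. For $g'=g$ it equals $12$ if $j=J_g$, and is at least $14$ otherwise. ∎

*Proof of Lemma B.2.* Let $w_i(q)=p_ia_{k_i}(q\mid P)$ be the softmax weights, and put $\gamma_i=\Gamma_P(z_i)+(0,V)$. Since $\Gamma_P$ is centered,
$$
\Sigma_{P,\nu}\preceq\sum_ip_i\,\gamma_i\otimes\gamma_i,\qquad\text{and}\qquad\|\gamma_i(q)\|^2\le5V^2\,w_i(q)^2/p_i^2 .
$$
For any set $I$ of tokens, the summands indexed by $I$ have total rank at most $|I|$. So $\operatorname{tail}_{|I|}(\Sigma_{P,\nu})$ is at most the trace of the remaining summands.

By Lemma B.1, $\int w_i^2\,d\nu\le\nu(i\text{ wins})+e^{-2\Delta}$. Also $\sum_i1/p_i=2N^2+2s^2\le20K^2$. Therefore
$$
\operatorname{tail}_{|I|}(\Sigma_{P,\nu})\le5V^2\sum_{i\notin I}\frac{\nu(i\text{ wins})}{p_i}+\varepsilon .\tag{3}
$$
The selected lookup tokens contribute $2s\beta$ to the sum. The masks contribute at most $2s$, and all other tokens contribute zero.

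Take $I$ to be empty, then the selected lookup tokens, then those tokens together with the masks. Since $\varepsilon\le V^2$, this gives the first three bounds in (2). The last holds because there are at most $4K$ tokens. ∎

### B.2 A summary cannot anticipate the selected tokens

Let $o_g$ be the compressor's final attention output on $q_{gJ_g}$. We show that, in every setting,
$$
\sum_g\mathbb E\|o_g-v_{gJ_g}\|^2\ge\frac{sV^2}{800}.\tag{4}
$$
It suffices to do so for each fixed seed.

**Settings (a) and (c).** Choose lookup values of norm $V$ with pairwise inner products at most $V^2/2$. The greedy construction provides them because $d_v\ge10\log K$.

Condition on the arrival order and on $J_g$ for every mask in the prompt. This fixes $\hat P_n$, while the other $J_g$ remain uniform. Let $U$ be the set of lookup tokens that lie in the prompt but whose mask does not.

Say that a value $\hat v$ of $\hat P_n$ *covers* $i\in U$ if $\langle\hat v,v_i\rangle>0.9V^2$. One value cannot cover two tokens, since
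$$
\langle\hat v,v_i+v_{i'}\rangle\le\sqrt3\,V^2<1.8V^2 .
$$
With budget $B$, at least $|U|-B$ tokens of $U$ are therefore uncovered.

Suppose an uncovered token $i=(g,j)$ is selected, which happens with probability $1/\ell$. Every value of $\hat P_n$ and of the continuation has inner product at most $0.9V^2$ with $v_i$. By Definition 3.2, so does $o_g$. Hence $\|o_g-v_i\|\ge V/10$, and
$$
\sum_g\mathbb E\|o_g-v_{gJ_g}\|^2\ge\frac{V^2}{100\,\ell}\bigl(\mathbb E|U|-B\bigr).
$$

In (a), $|U|=N$ and $B\le N/2$. In (c), the prompt has length $n=\lfloor t/2\rfloor$, so each lookup token belongs to $U$ with probability $n(t-n)/(t(t-1))\ge1/4$. Moreover $B\le N/8$. Both cases give (4).

**Setting (b).** Draw the lookup values independently and uniformly from $\{\pm V/\sqrt{d_v}\}^{d_v}$, independently of $J$. Let $\chi_1,\dots,\chi_{Nd_v}$ be their signs, and let $\sigma$ be the retained state. Pinsker's inequality and independence of the signs give
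$$
\frac12\sum_l\mathbb E\bigl[\mathbb E[\chi_l\mid\sigma]^2\bigr]\le\sum_lI(\chi_l;\sigma)\le H(\sigma)\le Kd_v\log2 .
$$
Consequently,
$$
\sum_{g,j}\mathbb E\bigl\|v_{gj}-\mathbb E[v_{gj}\mid\sigma]\bigr\|^2\ge V^2(N-2K\log2)\ge0.3\,NV^2 .
$$
The output $o_g$ is a function of $(\sigma,J)$, and $J$ is independent of the values and $\sigma$. The conditional mean minimizes squared error. Averaging over $J$ thus bounds the left side of (4) below by $0.3\,NV^2/\ell=0.3\,sV^2$.

**Setting (d).** Keep the lookup tokens of (a), but replace the masks by a single sink token. It has value zero and key $c(0,0,0,h_0)$, where $h_0^2=21.5+2(\log N)/\Delta\le23$. The sink has $P$-mass $1/2$, and each lookup token again has mass $1/(2N)$.

Add the query $q_0=c(0,0,0,1)$. The sink wins $q_0$, and each lookup token wins its own query, always with logit gap at least $\Delta$. Use
$$
\pi=\frac12\delta_{q_0}+\frac1{2N}\sum_{g,j}\delta_{q_{gj}},\qquad\nu=\Bigl(1-\frac{s\beta}{2N}\Bigr)\delta_{q_0}+\frac\beta{2N}\sum_g\delta_{q_{gJ_g}} .
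$$
Then $\nu\le\max\{\beta,2\}\pi$. Inequality (3) still holds. The selected tokens contribute $s\beta$ to its sum and the sink at most $2$, so (2) follows.

Neither the stream nor $\pi$ depends on $J$. The covering argument therefore applies with $U$ equal to the set of all lookup tokens, and gives (4).

*Proof of Theorem 4.4.* We have verified (2) in every setting. The logit gap implies
$$
\|\operatorname{Att}(q_{gJ_g}\mid P)-v_{gJ_g}\|\le2V\cdot4Ke^{-\Delta}\le8VK^{-5/3}\le10^{-4}V .
$$
Combine this with (4) and the inequality $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ to obtain
$$
\sum_g\mathbb E\|o_g-\operatorname{Att}(q_{gJ_g}\mid P)\|^2\ge sV^2\Bigl(\frac1{1600}-10^{-8}\Bigr)\ge\frac{sV^2}{2000}.
$$
Each selected query has $\nu$-mass at least $\beta/(2N)\ge\beta/(6K)$. This proves the error bound. ∎

### B.3 Fitting the instance under a prescribed spectrum

*Proof of Theorem 4.2.* By (1), every instance in $\mathcal F(\lambda,M)$ has $\operatorname{clip}_M(\Sigma_{P_t,\nu})\le\operatorname{clip}_M(\lambda)$. The streaming algorithm is a causal $K$-compressor, and its error never exceeds $4V^2$. Theorem 5.3 therefore gives the upper bounds.

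For the lower bounds, set
$$
S=\min\{K,\operatorname{clip}_M(\lambda)/V^2\}\ge25,\qquad\beta=\min\{M,S/25\},\qquad s=\lfloor S/(25\beta)\rfloor .
$$
Then $s,\beta\ge1$ and $S/50\le s\beta\le S/25$. We check that (2) implies $\operatorname{tail}_r(\Sigma)\le\operatorname{tail}_r(\lambda)$ for every $r$.

- If $r\ge4K$, the left side vanishes.
- If $2s\le r<4K$, the left side is at most $\varepsilon\le\operatorname{tail}_{4K}(\lambda)\le\operatorname{tail}_r(\lambda)$.
- If $r<2s$ and $\beta=M$, then (1) gives $\operatorname{tail}_r(\lambda)\ge(S-2s\beta)V^2\ge23s\beta V^2\ge\operatorname{tr}(\Sigma)$.
- If $r<2s$ and $\beta<M$, then $s=1$. We have $\operatorname{tail}_0(\lambda)\ge25\beta V^2$ and $\operatorname{tail}_1(\lambda)\ge\operatorname{clip}_1(\lambda)-V^2\ge24V^2$. These dominate the first two bounds in (2).

Thus the instances of Theorem 4.4(a) belong to $\mathcal F(\lambda,M)$, and so do those of (d) when $M\ge2$. In both cases the risk is $\gtrsim s\beta V^2/K\gtrsim SV^2/K$. ∎

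## Appendix C. The streaming guarantee

We first control the covariance of the final weights, then transfer this control to attention error.

**Lemma C.1.** *Algorithm 1 is well defined and terminates. In the setting of Theorem 5.3, the final normalized weights $\hat p$ have mean $p$. Their covariance $D$ is balanced and satisfies $D\preceq\frac{12}K\operatorname{diag}(p)$.*

*Proof.* By (i), each move preserves total weight. At most $K/2$ weights can be at least $\tau$, so $|A|>K/2$ whenever the loop is entered. Lemma 5.2 then supplies $C$. Each $u_l$ lies in the range of $C$, and $0<\alpha_l^\pm<\infty$. Every move sends a coordinate of $A$ to $0$ or $\tau$, which removes it from $A$ for the rest of the call. Hence the algorithm terminates, with finitely many possible outcomes.

Given $l$, the move has mean zero and covariance $\alpha_l^+\alpha_l^-u_lu_l^\top$. By the choice of probabilities for $l$, its overall conditional covariance is a positive multiple of $C$.

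The weight vector is thus a martingale across all calls. Orthogonality of increments expresses $D$ as a finite nonnegative combination of balanced matrices. By Lemma 5.2, $D$ is balanced.

Every threshold is at most $2/K$ times the total mass of the first $t$ tokens. A weight changes only while it is below the current threshold, and it never crosses that threshold. Hence $0\le\hat p_i\le\max\{p_i,2/K\}$, and
$$
D_{ii}\le p_i\max\{p_i,2/K\}-p_i^2\le2p_i/K .
$$
Condition (ii) completes the proof. ∎

*Proof of Theorem 5.3.* Write $P=P_t$, $o=\operatorname{Att}(q\mid P)$, and $\hat o=\operatorname{Att}(q\mid\hat P_t)$. Let
$$
G_q=H_q\Big/\sum_ip_i\kappa(q,k_i),\qquad\sigma_q^2=\|D^{1/2}G_q\|_F^2 .
$$

**Error at one query.** Write $G_q^\top(\hat p-p)=(\eta,Vb)$. Then $\hat o=(o+\eta)/(1+b)$, so $\hat o-o=\eta-b\hat o$. Since $\|\hat o\|\le V$, we get $\|\hat o-o\|^2\le2(\|\eta\|^2+V^2b^2)$. Also $\|\hat o-o\|\le2V$. Therefore
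$$
\mathbb E\|\hat o-o\|^2\le\min\{4V^2,2\sigma_q^2\}.\tag{5}
$$

**Splitting the response.** Fix $L$, let $\Sigma'=\operatorname{Cov}_P(\Gamma_P-L\Phi)$, and fix $r\le\operatorname{rank}\Sigma'$. Expanding along the leading eigenvectors $f_1,\dots,f_r$ of $\Sigma'$ gives
$$
\Gamma_P(z_i)=f_0+L\Phi(z_i)+\sum_{l=1}^rc_{il}f_l+R_i,\qquad\sum_ip_i\|R_i\|_{\mathcal H_\nu}^2=\operatorname{tail}_r(\Sigma'),
$$
where $f_0$ does not depend on $i$. Let $E\subseteq\mathbb R^t$ be the span of the $r$ vectors $(c_{il})_i$. Let $\Pi$ be the orthogonal projection onto $D^{1/2}E$, and define
$$
\theta(q)=\|\Pi D^{1/2}G_q\|_F^2/\sigma_q^2\in[0,1].
$$
A minimum is at most any convex combination, so (5) gives
$$
\mathbb E\|\hat o-o\|^2\le4V^2\theta(q)+2\|(I-\Pi)D^{1/2}G_q\|_F^2 .\tag{6}
$$

**Leading directions.** Choose an orthonormal basis $D^{1/2}y_1,\dots,D^{1/2}y_{r'}$ of $D^{1/2}E$, where $r'\le r$. The normalizer of $G_q$ cancels in $\theta$, so
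$$
\theta(q)=\sum_{l=1}^{r'}\frac{\|H_q^\top Dy_l\|^2}{\operatorname{tr}(H_q^\top DH_q)} .
$$
Since $D$ is balanced and $y_l^\top Dy_l=1$, condition (iii) gives $\int\theta\,d\pi\le12r/K$. Hence
$$
\int\theta\,d\nu\le12Mr/K .\tag{7}
$$
For $M=\infty$ we use only $r=0$, in which case $\theta=0$.

**Remaining directions.** Let $T_q$ act on row vectors by $(\xi,b)\mapsto(\xi-b\,o/V,\ b)$. Then $\|T_q^{-1}\|\le2$, and row $i$ of $G_qT_q$ equals $\Gamma_P(z_i)(q)+(0,V)$.

Let $R(q)$ have rows $R_i(q)$. For $\nu$-almost every $q$, the columns of $G_qT_q-R(q)$ lie in the span of $E$, $\mathbf 1$, and the feature columns. By (i) and the definition of $\Pi$, the matrix $(I-\Pi)D^{1/2}$ annihilates this span. Thus
$$
(I-\Pi)D^{1/2}G_q=(I-\Pi)D^{1/2}R(q)\,T_q^{-1}.
$$
Using $D\preceq\frac{12}K\operatorname{diag}(p)$, we obtain
$$
\int\|(I-\Pi)D^{1/2}G_q\|_F^2\,d\nu\le\frac{48}K\sum_ip_i\|R_i\|^2_{\mathcal H_\nu}=\frac{48}K\operatorname{tail}_r(\Sigma').\tag{8}
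$$

Integrating (6) and inserting (7) and (8) yields
$$
\mathbb E\,\mathcal E_{P,\nu}(\hat P_t)\le\frac{48\,rMV^2+96\operatorname{tail}_r(\Sigma')}K .
$$
Minimizing over $r$ using (1), and then over $L$, proves the first bound. The choice $L=0$ gives the second. ∎
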